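\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{xspace}
\usepackage[hidelinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\oga}{\textup{OGA}\xspace}
\newcommand{\rga}{\textup{RGA}\xspace}
\newcommand{\sat}{\ensuremath{\mathrm{OGA}^{*}}\xspace}
\newcommand{\satc}{\ensuremath{\mathrm{OGA}^{*}_{\mathrm{c}}}\xspace}
\newcommand{\ati}{\textup{ATI}\xspace}
\newcommand{\cA}{\mathcal A}
\newcommand{\cR}{\mathcal R}
\newcommand{\z}{\mathbf 0}
\newcommand{\suc}{\mathbf S}
\newcommand{\num}[1]{\underline{#1}}
\newcommand{\jN}{\;\mathsf N}
\newcommand{\jB}{\;\mathsf B}
\newcommand{\hs}{\mathrel{\triangleright}}
\newcommand{\ev}{\Downarrow}
\newcommand{\To}{\Rightarrow}
\newcommand{\Iff}{\Leftrightarrow}
\newcommand{\cl}[1]{\langle #1\rangle}
\newcommand{\nil}{\mathit{nil}}
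\newcommand{\Ap}{\mathit{Ap}}
\newcommand{\cons}{\mathbin{::}}

\begin{document}

\title{Finite Width and the Reach of True Fictions\\ in Omega Grounded Arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

Omega grounded arithmetic (OGA) certifies many sentences as decided
without proving or refuting them, and the true ones among these
\emph{fictions} can safely be adopted as axioms. We ask which truths
stay unprovable once all of them are adopted. The answer depends on a
measure of space. The \emph{width} of an evaluation is, roughly, the
size of the largest term it visits, where a subterm already evaluated
to a number counts as one symbol. We extend OGA by every true decided
sentence and by transfinite induction along every decided well-founded
relation, and show that the result proves exactly the $\omega$-true
sentences of finite width. Here $\omega$-truth means truth in the least
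evaluation relation that reads the quantifier by its numeric instances.
For a quantifier-free program, totality follows in OGA from a true
decided sentence exactly when all its runs share a width bound, and this
property is $\Sigma^0_3$-complete. In particular, there is a short loop
that always returns $1$, although no true fiction proves this. One
$\beta$-contraction under a binder turns the claim into a theorem.
Finally, we add to the extended system a congruence rule that allows
head steps and recursor unfolding inside terms. It then proves every
$\omega$-true sentence and nothing else.

\section{Introduction}
\label{sec:intro}

Ford's omega grounded arithmetic~\cite{ford26} is a logic of untyped
programs in which a sentence need not have a truth value. Its
characteristic rule, \ati, certifies that a universal sentence is true
or false whenever the same has been certified of its instances. A
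sentence may receive this certificate and still be neither provable nor
refutable. Such a sentence is a \emph{fiction}. Ford shows that a
G\"odel sentence is one, and that true fictions can be adopted as axioms
without contradiction.

Adoption is thus a remedy for incompleteness, and one can ask how much
it cures. \emph{If every true fiction is adopted, what is still
missing?} For first-order arithmetic the question is empty, since every
sentence is decided there and every truth may be adopted. For \oga it
has content, because a truth must be certified before it counts as a
fiction. One expects some truths to escape for lack of transfinite
induction, so we grant that as well, and call the resulting system
\sat. It contains all of true first-order arithmetic.

\paragraph{A loop that escapes.}
Let $I$ be the identity function, and consider the program
\[
  \mathit{loop}(y,0)=1,\qquad
  \mathit{loop}(y,n+1)=\mathit{loop}(I\,y,\,n).
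\]
It counts down and never inspects $y$. Yet \sat does not prove that
$\mathit{loop}(I,n)=1$ for all $n$, and does not even certify that the
claim has a truth value. If the argument $I\,y$ is contracted to $y$,
the claim follows by one induction, with no fiction and no use of \ati.

\paragraph{The obstacle.}
A derivation mentions finitely many terms, and its quantifiers and
inductions range over numbers. It can therefore follow a computation
through infinitely many numerical states, but through only finitely many
\emph{shapes} of term. The loop builds $I\,(I\,(\cdots I))$, which is
not a number and has a new shape in each round. We make this precise as
the width of an evaluation. Our main theorem says that width is the
only obstacle left.

\paragraph{Presentation and content.}
Ford separates gaps due to the presentation of a sentence from gaps due
to its content, and suggests that only the latter lie beyond \ati in
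principle. He also notes that computation steps deliberately have no
congruence rule, and that his development was able to work around its
absence. Our results show what that omission costs. The loop is a gap of
presentation that \ati cannot close, and a suitable congruence rule
closes every remaining gap between \sat and $\omega$-truth.

\paragraph{Contributions.}
\begin{itemize}
\item An exact description of \sat: its closed theorems are the
  $\omega$-true sentences of finite width (Theorem~\ref{thm:main}).
\item For quantifier-free programs, an equivalence between bounded width
  and provable totality from one true decided sentence
  (Theorem~\ref{thm:programs}). The property is $\Sigma^0_3$-complete,
  whereas totality itself is $\Pi^0_2$ (Theorem~\ref{thm:sigma3}).
\item The failure of provability to respect $\beta$-conversion
  (Theorem~\ref{thm:beta}). One may even consistently assume that the
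  loop eventually agrees with any given provably total program
  (Theorem~\ref{thm:flex}).
\item A congruence rule with which \sat becomes sound and complete for
  $\omega$-truth (Theorem~\ref{thm:cong}).
\end{itemize}

\textbf{Scope:} the results concern the rules as printed
in~\cite{ford26}, with every term of the printed grammar regarded as
well formed, and $\omega$-truth as defined in Section~\ref{sec:omega}.
The proofs have not been machine-checked.

\section{Background: \oga and Its Fictions}
\label{sec:bg}

\paragraph{Syntax.}
We use named variables and write application by juxtaposition:
\[
 t ::= x \mid \bot \mid \z \mid \suc t \mid t=t \mid \neg t \mid t\lor t
 \mid \lambda x.t \mid t\,t \mid \cR \mid \cA .
\]
A \emph{sentence} is a closed term, and a \emph{program} is a closed
term without the quantifier $\cA$. The numeral $\suc^n\z$ is written
$\num n$. Brackets, as in $p[a]$, denote capture-avoiding substitution.
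Every term is uniquely $t_0\,\vec u$, where the \emph{head} $t_0$ is not
an application and the list $\vec u$ may be empty. We abbreviate
\[
 a\jN \equiv (a=a),\qquad a\jB \equiv a\lor\neg a,\qquad
 \forall x.\,b\equiv\cA\,(\lambda x.b),\qquad
 \exists x.\,b\equiv\neg\forall x.\,\neg b,
\]
and $a\ne b\equiv\neg(a=b)$, $a\land b\equiv\neg(\neg a\lor\neg b)$,
$a\to b\equiv\neg a\lor b$. The \emph{head steps} are
\[
 (\lambda x.b)\,a\,\vec u\hs b[a]\,\vec u,\qquad
 \cR\,g\,h\,\z\,\vec u\hs g\,\vec u,\qquad
 \cR\,g\,h\,\num{n+1}\,\vec u\hs h\,\num n\,(\cR\,g\,h\,\num n)\,\vec u .
\]

\paragraph{Rules.}
Figure~\ref{fig:rules} lists the rules of \oga. Omitting \ati gives
reflective grounded arithmetic, \rga.

\begin{figure}[t]
\centering
\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{ll}
structural & hypothesis, weakening, cut, substitution of a term for a variable in a judgment\\
truth values & $a\Iff a=\num1$;\quad $\neg a\Iff a=\z$\\
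negation & $a,\neg a\To c$;\quad $a\Iff\neg\neg a$\\
disjunction & $a\To a\lor b$;\quad $b\To a\lor b$;\quad
  $\neg a,\neg b\Iff\neg(a\lor b)$;\quad
  $a\lor b,\{a\vdash c\},\{b\vdash c\}\To c$\\
equality & $a=b\To b=a$;\quad $a\ne b\To b\ne a$;\quad
  $a\jN,b\jN\To(a=b)\jB$;\quad $(a=b)\jB\To a\jN\land b\jN$\\
replacement & $a=b,\ p[a]\To p[b]$\\
numbers & $\z\jN$;\quad $a\jN\Iff\suc a\jN$;\quad $a\jN\To\suc a\ne\z$;\quad
  $\bot\jN\To c$;\\
 & $a\ne b\Iff\suc a\ne\suc b$;\quad $\suc a=\suc b\To a=b$\\
induction & $c[\z],\ \{x\jN,c[x]\vdash c[\suc x]\},\ a\jN\To c[a]$\\
conversion & for $c\hs c'$:\quad $c\Iff c'$;\quad $\neg c\To\neg c'$;\quad
  $c'\jN\To c=c'$\\
recursor & $m\jN,\ (h\,m\,(\cR\,g\,h\,m))\jN\To
  \cR\,g\,h\,(\suc m)=h\,m\,(\cR\,g\,h\,m)$\\
quantifier & $\{x\jN\vdash f\,x\}\To\cA f$;\quad $\cA f,\ a\jN\To f\,a$;\\
 & $\neg(f\,a),\ a\jN\To\neg(\cA f)$;\quad
  $\neg(\cA f),\ \{x\jN,\neg(f\,x)\vdash c\}\To c$\\
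\ati & $\forall x.\,(f\,x)\jB\To(\cA f)\jB$
\end{tabular}
\caption{The rules of \oga, condensed from~\cite{ford26}. The context
$\Gamma$ is suppressed, and braces mark a premise with extra hypotheses.
The variable $x$ is fresh. The reflexivity rules are omitted, since they
are trivial once $\mathsf N$ is unfolded.}
\label{fig:rules}
\end{figure}

A term $d$ is \emph{decided} when $d\jB$ is derivable. We call any
decided sentence that is neither provable nor refutable a fiction.
Ford's fictions are built by connectives from universals with provably
decided instances. Our wording adds nothing, since a decided $d$ is
interderivable with the universal $\forall x.\,d$.

\begin{lem}[derived rules]
\label{lem:derived}
The following hold in \oga, and part (a) holds in \rga.
\begin{enumerate}
\item[(a)] If $c\hs c'$, then $c'=e\vdash c=e$ and $\neg c'\vdash\neg c$.
  The usual introduction and elimination rules hold for $\land$,
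  $\forall$ and $\exists$, with quantifiers instantiated at terms
  known to be numbers.
\item[(b)] In any context, decidedness is preserved by the connectives
  and the quantifiers.
\item[(c)] Each primitive recursive function has a program whose totality
  and defining equations are derivable. Arithmetical formulas are
  decided at numeric arguments, and the theorems of Peano arithmetic
  are derivable.
\end{enumerate}
\end{lem}

\begin{proof}
(a) Symmetry and replacement make equality transitive and give
$c'=e\vdash c'\jN$. Conversion then gives $c=c'$, hence $c=e$. The case
$e\equiv\z$ gives the claim about negation. Thus $(\lambda x.b)\,a$ and
$b[a]$ are interderivable, as are their negations. The remaining rules
follow by unfolding abbreviations.

(b) Argue by cases for the connectives, and use \ati for the quantifiers.

(c) Represent composition by $\lambda$-terms, and primitive recursion by
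$\lambda\vec x\,y.\,\cR\,(g\,\vec x)\,(h\,\vec x)\,y$. Totality and the
equations follow from induction and the recursor rule. Atomic formulas
are therefore decided, and (b) gives excluded middle for all
arithmetical formulas. Together with (a) and induction, this yields
Peano arithmetic.
\end{proof}

\section{Semantics: Evaluation Within a Width}
\label{sec:semantics}

\subsection{$\omega$-Truth and the Saturated System}
\label{sec:omega}

Let $t\ev v$ be the least relation between closed terms and numbers that
is closed under the clauses of Figure~\ref{fig:eval}. A sentence is
\emph{$\omega$-true} when its value is $1$. Arithmetical sentences
receive their ordinary truth values.

\begin{figure}[t]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
(num) & $\num n\ev n$ & \\
($\suc$) & $\suc a\ev n+1$ & if $a\ev n$\\
($=$) & $(a=b)\ev 1$, resp.\ $0$ & if $a\ev m$, $b\ev n$, and $m=n$, resp.\ $m\ne n$\\
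($\neg$) & $\neg a\ev 1-v$ & if $a\ev v$ and $v\le1$\\
($\lor$) & $a\lor b\ev1$, resp.\ $0$ & if $a\ev1$ or $b\ev1$, resp.\ $a\ev0$ and $b\ev0$\\
($\cA$) & $\cA f\ev1$, resp.\ $0$ & if $f\,\num n\ev1$ for all $n$, resp.\ $f\,\num n\ev0$ for some $n$\\
($\beta$) & $(\lambda x.b)\,a\,\vec u\ev v$ & if $b[a]\,\vec u\ev v$\\
($\cR\z$) & $\cR\,g\,h\,e\,\vec u\ev v$ & if $e\ev0$ and $g\,\vec u\ev v$\\
($\cR\suc$) & $\cR\,g\,h\,e\,\vec u\ev v$ & if $e\ev n+1$ and
  $h\,\num n\,(\cR\,g\,h\,\num n)\,\vec u\ev v$
\end{tabular}
\caption{The evaluation clauses. An \emph{evaluation} is a well-founded
tree built from them.}
\label{fig:eval}
\end{figure}

Ford describes his $\omega$-semantics without displaying its clauses, so
we take this relation as the definition. The choice does not affect which
fictions are true. Any single-valued semantics closed under these clauses
extends $\ev$, and by Theorem~\ref{thm:sound} every decided sentence
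already has a value under $\ev$.

The \emph{saturated system} \sat extends \oga by two rules. The first is
\emph{adoption}: if $d$ is an $\omega$-true sentence, then from
$\vdash d\jB$ infer $\vdash d$. The second is \emph{transfinite
induction}:
\[
 \frac{x\jN,\ y\jN\vdash(y\prec x)\jB\qquad
 \Gamma,\ x\jN,\ \forall y.\,(y\prec x\to c[y])\vdash c[x]}
 {\Gamma\vdash\forall x.\,c[x]} .
\]
Here $x$ is not free in $\Gamma$, and $y\prec x$ is any term in the
variables $x,y$ whose $\omega$-true numeral instances form a well-founded
relation. Derivations remain finite. The new rules may be nested, so
a truth that becomes decided through earlier adoptions can be adopted
in its turn.

\subsection{Width}

Let $|t|$ be the number of nodes in the syntax tree of $t$, and let
$\|t\|$ be that number when each numeral counts as one node. For
$k\ge2$, define $\ev_k$ by the clauses of Figure~\ref{fig:eval} with two
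restrictions.
\begin{enumerate}
\item[(W1)] Every clause other than (num) has extra premises. The term
  being evaluated must be written as $q[a_1,\dots,a_r]$, where
  $|q|\le k$ and each $a_i$ is a closed term with a value under
  $\ev_k$. We call $q$ the \emph{skeleton} and the $a_i$ the
  \emph{leaves}.
\item[(W2)] Clause ($\cR\suc$) with $\vec u$ nonempty requires $n<k$.
\end{enumerate}
A closed term has \emph{finite width} if it has a value under some
$\ev_k$. Clearly ${\ev_k}\subseteq{\ev_{k+1}}\subseteq{\ev}$.

Condition (W1) limits neither the size of numbers nor the depth of
recursion. Condition (W2) reflects a feature of the calculus. The
recursor rule unfolds $\cR$ at a variable only when the result is a
number, so recursion at function type can be unfolded only at numerals
written out in the derivation.

The \emph{rank} of a valued term is the least ordinal height of an
evaluation of it, with leaves counted as premises. Exactly the numerals
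have rank $0$.

\subsection{Replacing Equals by Equals}

\begin{lem}[values are not functions]
\label{lem:single}
A closed term has at most one value. If $a$ has a value and $\vec u$ is
nonempty, then $a\,\vec u$ has none.
\end{lem}

\begin{proof}
The first claim follows by induction on evaluations, since the form of a
term and the values of its premises determine the result. For the second,
induct on the evaluation of $a$. Unless its last clause is ($\beta$),
($\cR\z$) or ($\cR\suc$), no clause applies to $a\,\vec u$. In those three
cases the value of $a$ comes from a reduct $a'$, and a value of
$a\,\vec u$ could only come from $a'\,\vec u$.
\end{proof}

Suppose a closed term is written both as $p[\vec a]$ and as $q[\vec c\,]$,
with $\vec a$ and $\vec c$ closed. The \emph{common top} of $p$ and $q$ is
obtained by cutting each branch of the syntax tree at the first free
variable of either, and placing a fresh variable at each cut. Its size
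is at most $|q|$.

\begin{lem}[replacement]
\label{lem:repl}
Suppose $a_i\ev_k n_i$ and $b_i\ev_k n_i$ for each $i$. If
$p[\vec a]\ev_k v$, then $p[\vec b]\ev_k v$. If all $b_i$ are numerals,
the rank does not increase. The same holds for $\ev$.
\end{lem}

\begin{proof}
Induct on the rank of $t=p[\vec a]$, for all $p$ at once, and put
$t'=p[\vec b]$. If $p$ is a variable, the claim is immediate. If $t$ is a
numeral, then $p$ is $\suc^j\z$ or $\suc^jx_i$. Either $t'=t$, which is
the case when the $b_i$ are numerals, or we apply ($\suc$) $j$ times with
skeleton $\suc x$.

Otherwise, Lemma~\ref{lem:single} shows that the head of $p$ is not a
variable. So $t$ and $t'$ have the same kind of head and the same number
of arguments. Each ordinary premise of the last clause for $t$ concerns
a term $p'[\vec a]$, and the corresponding premise for $t'$ concerns
$p'[\vec b]$. For ($\beta$), this uses the fact that the $a_i$ and $b_i$
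are closed. The induction hypothesis transfers these premises with the
same values, so (W2) is preserved too.

For (W1), let $q$ be the skeleton used for $t$, and give $t'$ the common
top of $p$ and $q$ as its skeleton. At a cut where $p$ has a variable,
the leaf of $t'$ is some $b_i$. At any other cut, $t$ has a leaf
$p'[\vec a]$ and $t'$ has $p'[\vec b]$, to which the induction hypothesis
applies. When the $b_i$ are numerals, every new premise has rank $0$ or
rank at most that of an old premise.
\end{proof}

\section{The Width Barrier}
\label{sec:sound}

A derivation relies on the evaluation clauses only for terms up to some
size. We therefore prove soundness for valuations that may disobey the
clauses on larger terms. A \emph{$k$-model} is a partial function $V$
from closed terms to numbers with the following properties.
\begin{enumerate}
\item[(M1)] $V$ extends $\ev_k$.
\item[(M2)] If $V(a)=n$, then $V(p[a])$ and $V(p[\num n])$ are equal or
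  both undefined.
\item[(M3)] If $\|t\|\le k$, then $V(t)=v$ exactly when the premises of
  some clause for $t\ev v$ hold in $V$. Terms $\cR\,g\,h\,e\,\vec u$ with
  $\vec u$ nonempty and $V(e)>k$ are exempt.
\end{enumerate}
Both $\ev$ and $\ev_k$ are $k$-models. Property (M2) is
Lemma~\ref{lem:repl}. For (M3), a term with $\|t\|\le k$ satisfies (W1)
with its numerals as leaves. Every $(k+1)$-model is a $k$-model.

\begin{thm}[bounded soundness]
\label{thm:sound}
Suppose $\Gamma\vdash c$ in \sat, and let $m\ge1$. There is a $k$ such
that the following holds for every $k$-model $V$ and every substitution
$\sigma$ of closed terms with $\|\sigma(x)\|\le m$ for all $x$. If
$V(\gamma\sigma)=1$ for all $\gamma\in\Gamma$, then $V(c\sigma)=1$.
\end{thm}

\begin{proof}
Induct on the derivation, for all $m$ at once. If the last rule
substitutes $s$ for $x$, use the bound that its premise has for $m|s|$,
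and change $\sigma$ to send $x$ to $s\sigma$.

For any other rule, let $N$ be the largest size of a term in the rule
instance. Take $k\ge mN$ at least as large as the bounds for the
premises. We may change $\sigma$ to send a variable to any numeral,
since $\|\num n\|=1$. We apply (M3) only to instances of subterms of the
rule instance, and to terms $f\,\num n$ where $\cA f$ is such an
instance. All of these satisfy $\|t\|\le k$. Below we suppress $\sigma$,
and say ``true'' for ``has value $1$ in $V$.''

\emph{Connectives, equality and numbers.}
Hypothesis, weakening and cut are immediate. By (M3), $\neg$ and $\lor$
follow the strong Kleene tables. An equation has a value exactly when
both sides do, and that value is the correct one. Also
$V(\suc a)=V(a)+1$ whenever either side is defined, and $\bot$ has no
value. These facts verify the rules for truth values, negation,
disjunction, equality and numbers. Replacement follows from two uses of
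(M2).

\emph{Induction.}
Apply the step premise with $x$ sent to $\num0,\num1,\dots$ in turn. The
same $k$ serves each time, so every $c[\num n]$ is true. Then $c[a]$ is
true by (M2).

\emph{Conversion and the recursor.}
A head step $c\hs c'$ remains one after substitution. If it unfolds
$\cR$, its numeral is at most $N\le k$, so the exemption in (M3) does not
apply. Hence $c$ and $c'$ have the same value, or neither has one. In the
recursor rule, the recursion argument has some value $n$. By (M2) the
right side has the value of $h\,\num n\,(\cR\,g\,h\,\num n)$. Clause
($\cR\suc$), with $\vec u$ empty, gives the left side that value.

\emph{Quantifiers.}
By (M3), $\cA f$ has value $1$ exactly when all $f\,\num n$ do, and value
$0$ exactly when some $f\,\num n$ does. With (M2) this verifies the four
quantifier rules. The premise of \ati gives every $f\,\num n$ a value in
$\{0,1\}$, so $\cA f$ has such a value too.

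\emph{Adoption.}
Apply the induction hypothesis for $\vdash d\jB$ to the particular model
$\ev_k$. It shows that $d$ has a value under $\ev_k$. That value is $1$,
because $d$ is $\omega$-true. By (M1), $d$ is true in $V$.

\emph{Transfinite induction.}
In the same way, the first premise shows that $V$ gives every sentence
$\num i\prec\num j$ its value under $\ev$, which is $0$ or $1$. If
$c[\num i]$ is true for all predecessors $i$ of $j$, then
$\forall y.\,(y\prec\num j\to c[y])$ is true, and the second premise makes
$c[\num j]$ true. Well-foundedness finishes the case.
\end{proof}

\section{Completeness: Width Is the Only Obstacle}
\label{sec:complete}

Up to the values of their numerals, there are only finitely many terms of
bounded size. This lets us describe evaluation within a fixed width by
finitely many inductive predicates of numbers. We first show how adoption
gives access to such predicates.

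\subsection{Adopting a Stage}

A \emph{positive system} is a finite list of formulas
$\Phi_i(\vec P;\vec x)$, one for each predicate $P_i$. They are built by
$\land,\lor,\forall,\exists$ from arithmetical formulas and from atoms
$P_j(\vec e\,)$ with primitive recursive arguments. Its stages are
$P_i^\alpha=\{\vec n:\Phi_i(\vec P^{<\alpha};\vec n)\}$, and their union is
its least fixed point. By Spector's theorem, every member of the least
fixed point enters at a recursive ordinal
stage~\cite{spector61,moschovakis74}. Terms $\theta_i[\vec x]$ are
\emph{provably closed} under the system if each judgment
$\vec x\jN,\ \Phi_i(\vec\theta;\vec x)\vdash\theta_i[\vec x]$ is derivable.

\begin{lem}[stages]
\label{lem:stages}
\leavevmode
\begin{enumerate}
\item[(a)] Suppose $\vec\theta$ is provably closed in \sat, or in an
  extension of \sat by further rules. Then that system proves
  $\theta_i[\num{\vec n}]$ for every $\vec n$ in the $i$th component of
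  the least fixed point.
\item[(b)] Suppose $\vec\theta$ is provably closed in \oga. Then there are
  terms $Q_i[a,\vec x]$, decided in \oga at numeric arguments, with
  $a\jN,\vec x\jN,Q_i[a,\vec x]\vdash\theta_i[\vec x]$ in \oga. Moreover
  $Q_i[\num j,\num{\vec n}]$ is $\omega$-true exactly when
  $\vec n\in P_i^j$.
\end{enumerate}
\end{lem}

\begin{proof}
We may assume there is one predicate. To arrange this, pad the argument
lists, add an index argument $w$, and use the term
$\bigvee_i(w=\num i\land\theta_i)$.

For (a), let $\prec$ be an arithmetical definition of a recursive
well-ordering of $\mathbb N$ that is longer than the stage at which
$\vec n$ enters. For (b), let $\prec$ be $<$. In that case transfinite
induction is derivable in \oga, by ordinary induction on
$\forall y.\,(y<x\to c[y])$.

Let $D\equiv\lambda w\,a\,\vec x.\,\Phi'$, where $\Phi'$ is $\Phi$ with each
atom $P(\vec e\,)$ replaced by $\exists b.\,(b\prec a\land w\,w\,b\,\vec e\,)$.
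Put $Q\equiv D\,D$. Then
\[
 Q\,a\,\vec x\ \hs^{*}\ \Phi(Q^{\prec a};\vec x),\qquad\text{where}\quad
 Q^{\prec a}[\vec y]\equiv\exists b.\,(b\prec a\land Q\,b\,\vec y).
\]

First, we derive $\forall\vec x.\,(Q\,a\,\vec x)\jB$ by transfinite
induction on $a$. The conjunction $b\prec a\land Q\,b\,\vec y$ is false if
$\neg(b\prec a)$, and is otherwise decided by the induction hypothesis.
By Lemma~\ref{lem:derived}, $\Phi(Q^{\prec a};\vec x)$ is decided, and
hence so is $Q\,a\,\vec x$.

Second, the same induction in the metatheory shows that
$Q\,\num j\,\num{\vec n}$ has value $1$ if $\vec n$ belongs to the stage
indexed by the position of $j$ in $\prec$, and value $0$ otherwise.

Third, we derive $\forall\vec x.\,(Q\,a\,\vec x\to\theta[\vec x])$ by
transfinite induction on $a$. The induction hypothesis gives
$\vec y\jN,Q^{\prec a}[\vec y]\vdash\theta[\vec y]$. By induction on the
positive formula $\Phi$, it follows that
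$\Phi(Q^{\prec a};\vec x)\vdash\Phi(\theta;\vec x)$. Closure then gives
$Q\,a\,\vec x\vdash\theta[\vec x]$. Since $Q\,a\,\vec x$ is decided, the
implication follows by cases.

This proves (b). For (a), choose $j$ such that $Q\,\num j\,\num{\vec n}$
is $\omega$-true, and adopt that sentence.
\end{proof}

\subsection{Finitely Many Shapes}

\begin{lem}[finite description]
\label{lem:finite}
For every $k$ and all sufficiently large $M$, there is a positive system
with a predicate $P_s(\vec x,v)$ for each term $s[\vec x]$ with $|s|\le M$,
such that:
\begin{enumerate}
\item[(a)] the terms $s=v$ are provably closed in \oga;
\item[(b)] if $s[\num{\vec n}]\ev_k v$, then $(\vec n,v)$ enters $P_s$ at
  some stage, and at a finite stage if $\cA$ does not occur in $s$.
\end{enumerate}
\end{lem}

\begin{proof}
There are finitely many such $s$, up to renaming variables. Write
$s\mapsto v$ for the atom $P_s(\vec x,v)$. Its defining formula is the
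disjunction of the following conditions.
\begin{enumerate}
\item[(i)] For each decomposition $s=q[s_1,\dots,s_r]$, where the free
  variables of $q$ are $y_1,\dots,y_r$ and each occurs once:
  \[
   \exists\vec y.\,\bigl(s_1\mapsto y_1\ \land\dots\land\ s_r\mapsto y_r
   \ \land\ q\mapsto v\bigr).
  \]
\item[(ii)] If $s$ is a variable or $\z$, the condition $s=v$. If $s$ is
  $\suc a$, the condition $\exists y.\,(a\mapsto y\land v=\suc y)$.
\item[(iii)] If $|s|\le k$, the conditions of the remaining clauses of
  Figure~\ref{fig:eval} that match the form of $s$, with $\mapsto$ in
  place of $\ev$. In ($\cA$), and in ($\cR\suc$) with $\vec u$ empty, the
  numeral $\num n$ becomes a quantified variable. In ($\cR\suc$) with
  $\vec u$ nonempty, we keep the numeral and take the finite disjunction
  over $n<k$.
\end{enumerate}
We take $M\ge k$ large enough to cover the finitely many terms mentioned
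in (iii).

For (a), condition (i) is handled by replacement. The conditions for
$\suc$, $=$, $\neg$, $\lor$ and $\cA$ are handled by the corresponding
introduction rules, together with replacement and the rules for truth
values. For ($\beta$), use Lemma~\ref{lem:derived}(a). For ($\cR\z$), and
for ($\cR\suc$) with $\vec u$ nonempty, use the same lemma at a numeral,
and then replace that numeral by $e$. For ($\cR\suc$) with $\vec u$
empty, use the recursor rule at the quantified variable $y$, and then
replace $\suc y$ by $e$.

For (b), induct on the rank $\alpha$ of $t=s[\num{\vec n}]$. If $t$ is a
numeral, (ii) suffices. Otherwise, let $q$ be the common top of $s$ and
the skeleton of $t$. Then $|q|\le k$ and $s=q[s_1,\dots,s_r]$, where each
$s_i[\num{\vec n}]$ is a numeral or a leaf of $t$. So each
$s_i[\num{\vec n}]$ has a value $m_i$ and rank below $\alpha$, and the
induction hypothesis applies to it.

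By Lemma~\ref{lem:repl}, $q[\num{\vec m}]\ev_k v$ with rank at most
$\alpha$. If this term is a numeral, (ii) puts $(\vec m,v)$ into $P_q$.
If not, the head of $q$ is not a variable, by Lemma~\ref{lem:single}. The
ordinary premises of its last clause are then numeral instances of the
terms in the matching condition (ii) or (iii) for $q$. They have rank
below $\alpha$, so again $(\vec m,v)$ enters $P_q$. Now (i) puts
$(\vec n,v)$ into $P_s$. If $\cA$ does not occur in $s$, this argument
uses finitely many premises, none containing $\cA$, so the stage is
finite.
\end{proof}

\subsection{The Characterization}

\begin{thm}[the reach of true fictions]
\label{thm:main}
A sentence is provable in \sat if and only if it is $\omega$-true and has
finite width.
\end{thm}

\begin{proof}
If $\vdash\varphi$, then Theorem~\ref{thm:sound}, applied to the model
$\ev_k$, gives $\varphi\ev_k1$ for some $k$. Conversely, suppose
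$\varphi\ev_k1$. Apply Lemma~\ref{lem:finite} with $M\ge|\varphi|$, and
then Lemma~\ref{lem:stages}(a). This gives $\vdash\varphi=\num1$, and
hence $\vdash\varphi$.
\end{proof}

For the totality of programs, transfinite induction contributes nothing,
and one adoption is enough.

\begin{thm}[certifiable programs]
\label{thm:programs}
For a program $t$, the following are equivalent.
\begin{enumerate}
\item[(a)] $t$ has \emph{bounded width}: there is one $k$ such that every
  $t\,\num n$ has a value under $\ev_k$.
\item[(b)] There is an $\omega$-true sentence $d$ such that \oga derives
  both $\vdash d\jB$ and $d\vdash\forall x.\,(t\,x)\jN$.
\item[(c)] \sat proves $\forall x.\,(t\,x)\jN$.
\end{enumerate}
\end{thm}

\begin{proof}
Assume (a). Apply Lemma~\ref{lem:finite} and Lemma~\ref{lem:stages}(b),
and let $Q$ be the stage term for $s\equiv t\,x$. The sentence
$d\equiv\forall x.\,\exists a.\,\exists v.\,Q[a,x,v]$ is decided and
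$\omega$-true, and it entails $\forall x.\,(t\,x)\jN$. This gives (b).
Adoption takes (b) to (c), and Theorem~\ref{thm:sound} takes (c) to (a).
\end{proof}

\section{Truths That No True Fiction Reaches}
\label{sec:examples}

\subsection{One Contraction Away from a Theorem}

We now write the loop of the introduction as a term. Fix $\ell\ge1$, and
let $\tau[x]$ be the disjunction of $\ell$ copies of $x=x$. The parameter
$\ell$ matters only in Theorem~\ref{thm:flex}. Put $I\equiv\lambda y.y$ and
\[
 W\equiv\lambda w\,y\,x.\ \cR\ \tau[x]\ \bigl(\lambda u\,r.\ w\,w\,(I\,y)\,u\bigr)\ x,
 \qquad
 L\equiv(\lambda w.\ w\,w\,I)\,W .
\]
Let $W'$ and $L'$ result from contracting the redex $I\,y$ to $y$. For
every closed $a$,
\begin{equation}
\label{eq:round}
 W\,W\,a\,\z\ \hs^{*}\ \tau[\z],\qquad\qquad
 W\,W\,a\,\num{n+1}\ \hs^{*}\ W\,W\,(I\,a)\,\num n .
\end{equation}
Any evaluation of a term on the left passes through the term on the
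right. Write $I^ja$ for $I\,(I\cdots(I\,a))$, with $j$ applications.

\begin{lem}[long arguments]
\label{lem:long}
If the closed term $a$ has no value and $j\ge k$, then no term of the form
$W\,W\,(I^ja)\,s\,\vec u$ has a value under $\ev_k$.
\end{lem}

\begin{proof}
Take a counterexample of least rank. Its leaves have smaller rank, so
none has the displayed form. The only other subterms that contain one of
the $j$ displayed applications are the terms $I^ia$ and $W\,W\,(I^ja)$.
These have no value, since the former reduce to $a$ and the latter to an
abstraction. So all $j$ applications lie in the skeleton, as does the
root. The skeleton then has more than $k$ nodes, a contradiction.
\end{proof}

\begin{thm}[provability does not respect $\beta$-conversion]
\label{thm:beta}
The sentence $\cA L$ is $\omega$-true, and it contracts in one
$\beta$-step to $\cA L'$. \rga proves $\cA L'$ and every instance
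$L\,\num n$. But \sat proves neither $\cA L$ nor $(\cA L)\jB$.
\end{thm}

\begin{proof}
By~\eqref{eq:round}, $L\,\num n\hs^{*}\tau[\z]$. So each instance is
provable and $\omega$-true.

To prove $\cA L'$, use induction on $c[x]\equiv W'\,W'\,I\,x$. The base
case reduces to $\tau[\z]$. For the step, put
$H\equiv\lambda u\,r.\,W'\,W'\,I\,u$ and $g\equiv\tau[\suc x]$. Then
\[
 c[\suc x]\ \hs^{*}\ \cR\,g\,H\,(\suc x),\qquad\qquad
 H\,x\,(\cR\,g\,H\,x)\ \hs^{*}\ c[x].
\]
Given $c[x]$, the term $H\,x\,(\cR\,g\,H\,x)$ is true, and hence a number.
The recursor rule, replacement and conversion give $c[\suc x]$. Finally,
$L'\,x\hs c[x]$.

If $\cA L\ev_k1$, then $L\,\num k\ev_k1$, and so $W\,W\,(I^kI)\,\z\ev_k1$.
This contradicts Lemma~\ref{lem:long}, because $I$ has no value. By
Theorem~\ref{thm:main}, $\cA L$ is unprovable. So is $(\cA L)\jB$, since
otherwise $\cA L$ could be adopted.
\end{proof}

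The loop is excluded by (W1) alone. Condition (W2) excludes a familiar
program as well. In G\"odel's system T, the diagonal Ackermann function is
\[
 \mathit{ack}\equiv\lambda x.\ \cR\ (\lambda y.\,\suc y)\
 \bigl(\lambda u\,f\,y.\ \cR\,(f\,\num1)\,(\lambda u'\,r.\,f\,r)\,y\bigr)\ x\ x .
\]

\begin{cor}[recursion at function type]
\sat does not prove $\forall x.\,(\mathit{ack}\,x)\jN$.
\end{cor}

\begin{proof}
The term $\mathit{ack}\,\num n$ steps to one of the form
$\cR\,g\,h\,\num n\,\num n$. By (W2), this has no value under $\ev_k$ when
$n>k$. Apply Theorem~\ref{thm:programs}.
\end{proof}

Ford's theorem that every totality question is decided is unaffected.
It concerns search sentences over compiled primitive recursive step
functions, and neither of our programs is presented in that form.

\subsection{Falsehoods That No True Fiction Refutes}

Ford shows that the negation of a G\"odel sentence can consistently be
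adopted. That false axiom conflicts with a true fiction, namely the
G\"odel sentence itself. False claims about the loop can be consistent
with all true fictions at once. This remains so after adopting finitely
many arbitrary $\omega$-truths, whatever their width, provided that
$\ell$ is chosen afterwards.

\begin{thm}[the loop is flexible]
\label{thm:flex}
Let $E$ be a finite set of $\omega$-true sentences, and suppose that
$\ell$ exceeds the size of each. Let $F$ be a closed term such that \sat
proves $\forall x.\,(F\,x)\jN$. Then $E$ together with
\[
 \psi\ \equiv\ \exists y.\,\forall x.\,(x<y\ \lor\ L\,x=F\,x)
\]
is consistent in \sat. In particular, $E\cup\{\neg(\cA L)\}$ is consistent
in \sat.
\end{thm}

\begin{proof}
By Theorem~\ref{thm:sound}, it suffices to find a $k$-model of
$E\cup\{\psi\}$ for every large $k$. By the same theorem, we may assume
that all terms $F\,\num n$ and $\num m<\num n$ have values under $\ev_k$.
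Let $f(n)$ be the value of $F\,\num n$.

Call the closed terms $W\,W\,(I^kI)\,s\,\vec u$ \emph{traps}. Define $V$
by the clauses of Figure~\ref{fig:eval}, except that ($\beta$) is
withheld from traps and the following clause is added:
\[
 W\,W\,(I^kI)\,s\ \text{ has value }f(n+k)\quad\text{if $s$ has value $n$.}
\]

The terms $W\,W$, $W\,W\,(I^kI)$ and $I^jI$ still reduce to abstractions
and have no value. Hence, if $a$ has a value, then $a\,\vec u$ is a trap
only when $a$ is one. A trap with $\vec u$ nonempty matches no clause. So
the proof of Lemma~\ref{lem:single} applies to $V$.

The only closed subterms of $W$ are $W$, $\cR$ and $I$. Thus no closed
subterm of $W$ or of $I^kI$ has a value. In the main case of
Lemma~\ref{lem:repl}, it follows that $p[\vec a]$ is a trap exactly when
$p$ itself has the form $W\,W\,(I^kI)\,s\,\vec u$, and hence exactly when
$p[\vec b]$ is a trap. The premise of the new clause transfers like any
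other. This proves (M2).

Property (M3) holds because no term with $\|t\|\le k$ is a trap. Property
(M1) holds because, by Lemma~\ref{lem:long}, no evaluation under $\ev_k$
visits a trap. So $V$ is a $k$-model. For $n\ge k$, the evaluation of
$L\,\num n$ reaches $W\,W\,(I^kI)\,\num{n-k}$ and returns $f(n)$. Hence
$V(\psi)=1$.

Now consider an evaluation under $\ev$ of a member of $E$. Every
abstraction occurring in it arises from an abstraction in $E$ by
substituting closed terms for free variables, since each clause passes
this property from its conclusion to its premises. An abstraction that
yields $W$ in this way must already contain $\tau[x]$, because $x$ is
bound in $W$. No member of $E$ is that large. So the evaluation visits no
trap, and it is valid in $V$.

For the last claim take $F\equiv\lambda x.\z$. Instantiating $x$ at $y$
gives $\psi\vdash\neg(\cA L)$.
\end{proof}

\subsection{Certifiability Is Harder Than Totality}

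Width restricts the way a function is programmed, but every computable
function has a program that respects the restriction. Write $\{e\}$ for
the $e$th partial computable function.

\begin{lem}[search has bounded width]
\label{lem:search}
From $e$ one can compute a program $h_e$ with the following property.
There is a $k$ such that $h_e\,\num n\ev_k\{e\}(n)$ whenever $\{e\}(n)$ is
defined. For all other $n$, the term $h_e\,\num n$ has no value.
\end{lem}

\begin{proof}
Let $T$ and $O$ be the programs given by Lemma~\ref{lem:derived}(c) for
the characteristic function of Kleene's predicate and for the output
function. They are provably total, so by Theorem~\ref{thm:sound} their
numeral instances share a width bound. Put
\[
 G\equiv\lambda w\,x\,y.\ \cR\ (w\,w\,x\,(\suc y))\ (\lambda u\,r.\,O\,y)\
 (T\,\num e\,x\,y),\qquad h_e\equiv\lambda x.\,G\,G\,x\,\z .
\]
If the test has value $0$, then $G\,G\,\num n\,\num j$ passes to
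$G\,G\,\num n\,\num{j+1}$. If it has value $1$, the term passes to
$O\,\num j$. Outside the calls to $T$ and $O$, all terms visited have
bounded $\|\cdot\|$, and $\cR$ is used only with $\vec u$ empty.
\end{proof}

\begin{thm}[complexity]
\label{thm:sigma3}
The set of programs that satisfy the conditions of
Theorem~\ref{thm:programs} is $\Sigma^0_3$-complete. Hardness holds already
for programs that return $1$ on every input.
\end{thm}

\begin{proof}
Evaluations of programs are finite trees, so $\ev_k$ is recursively
enumerable on programs, uniformly in $k$. Bounded width therefore has the
form $\exists k\,\forall n\,\Sigma^0_1$.

For hardness, we use the $\Sigma^0_3$-completeness of the set of $e$ for
which $\{e\}$ has cofinite domain~\cite{soare87}. Put
\[
 t_e\equiv\lambda x.\ W\,W\,(h_e\,x)\,x .
\]
By~\eqref{eq:round}, $t_e\,\num n\ev1$ for all $e$ and $n$.

Suppose $\{e\}(n)$ is defined. Then each $I^j(h_e\,\num n)$ has a value
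within a width independent of $j$ and $n$, by Lemma~\ref{lem:search} and
repeated use of the skeleton $I\,y$. With these terms and the numerals as
leaves, the rounds of the loop use a fixed finite set of skeletons. So one
width bound covers all $n$ in the domain. Each remaining run is finite,
and so has a bound of its own. If the domain is cofinite, it follows that
$t_e$ has bounded width.

Suppose instead that $\{e\}(n)$ is undefined and $n\ge k$. The run of
$t_e\,\num n$ visits $W\,W\,(I^n(h_e\,\num n))\,\z$, which has no value
under $\ev_k$ by Lemma~\ref{lem:long}. So if the domain is not cofinite,
no $k$ bounds the width of $t_e$.
\end{proof}

\section{Restoring the Congruence}
\label{sec:cong}

Let \satc be \sat together with the two-way rule
\[
 \Gamma\vdash p[a]\quad\Iff\quad\Gamma\vdash p[b].
\]
The rule applies when $a\hs b$. It also applies when
$a\equiv\cR\,g\,h\,(\suc m)$ and $b\equiv h\,m\,(\cR\,g\,h\,m)$, with the
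additional premise $\Gamma\vdash m\jN$. It resembles replacement, except
that $a$ and $b$ need not be numbers.

\begin{thm}[completeness with congruence]
\label{thm:cong}
A sentence is provable in \satc if and only if it is $\omega$-true.
\end{thm}

Throughout the proof, we use evaluations in which (num) is applied only to
$\z$. The other numerals are evaluated by ($\suc$).

\begin{proof}[Proof of soundness]
The verifications in Theorem~\ref{thm:sound} apply to $\ev$ with no size
bound, and adoption is sound by its side condition. It remains to check
the new rule. By Lemma~\ref{lem:repl}, closed instances of its second form
reduce to the first. So let $a\hs b$ be closed, and let $p$ have only $x$
free. We show that $p[a]\ev v$ if and only if $p[b]\ev v$.

Each direction is an induction on the given evaluation, for all $p$ at
once. If the head of $p$ is not $x$, the last clause transfers premise by
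premise, as in Lemma~\ref{lem:repl}. Suppose $p=x\,\vec u$, and put
$p'=b\,\vec u$, so that $p[a]\hs p'[a]$ and $p'[b]=p[b]$. If $p[a]\ev v$,
then $p'[a]\ev v$ is a premise, and the induction hypothesis gives
$p'[b]\ev v$. Conversely, suppose $p'[b]\ev v$. The head of $p'$ is not
$x$, so the case already treated gives $p'[a]\ev v$. Hence $p[a]\ev v$.
\end{proof}

For completeness, we code the terms of an evaluation by numbers. The new
rule lets a decoding function stand in for the term that it decodes.

\begin{proof}[Proof of completeness]
Let $\varphi\ev1$. Let $\mathcal P$ be the finite set of subterms of
$\varphi$ and of $\cR\,x_1\,x_2\,x_3$, and let $x_1,\dots,x_r$ list all the
variables in them. A \emph{closure} is either $\cl n$, which denotes
$\num n$, or $\cl{s;c_1,\dots,c_r}$, where $s\in\mathcal P$ and the $c_i$
are closures. The latter denotes $s$ with the denotations of the $c_i$
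substituted for its free variables. A \emph{stack} $\pi$ is a finite list
of closures. The pair $(c,\pi)$ denotes the denotation of $c$ applied to
those of the members of $\pi$. We code closures and stacks by numbers in a
standard primitive recursive way.

\emph{Decoding.}
Under given hypotheses, write $a\approx b$ if $p[a]$ and $p[b]$ are
interderivable for every $p$. This is an equivalence relation, and it is
preserved by substitution into any term. It includes the steps of the new
rule and all derivable equations. There are closed terms $U$ and $\Ap$
such that, for any $y$ and numeric $n,\vec c,d,\pi$,
\begin{align*}
 U\cl n&\approx n, & \Ap\;y\;\nil&\approx y,\\
 U\cl{s;\vec c\,}&\approx s[U c_1,\dots,U c_r], &
 \Ap\;y\;(d\cons\pi)&\approx\Ap\;(y\,(U d))\;\pi .
\end{align*}
Define each by self-application, as $Q$ was defined in
Lemma~\ref{lem:stages}, with a finite case distinction on the constructor
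of the code. A case distinction on a primitive recursive test $e$ is the
term $\cR\,a\,(\lambda u\,u'.\,b)\,e$. To verify the four laws, take head
steps, replace the tests and projections by their provable values, and
take head steps again to select the branch.

\emph{The machine.}
Define a positive system for one predicate $(c,\pi)\mapsto v$. It has the
axioms $(\cl n,\nil)\mapsto n$ and $(\cl{\z;\vec c\,},\nil)\mapsto0$, and the
clauses
\begin{align*}
 (\cl{x_i;\vec c\,},\pi)\mapsto v
   &\quad\text{if }(c_i,\pi)\mapsto v,\\
 (\cl{a\,b;\vec c\,},\pi)\mapsto v
   &\quad\text{if }(\cl{a;\vec c\,},\cl{b;\vec c\,}\cons\pi)\mapsto v,\\
 (\cl{\lambda x_i.b;\vec c\,},d\cons\pi)\mapsto v
   &\quad\text{if }(\cl{b;\vec c\,[i:=d]},\pi)\mapsto v,\\
 (\cl{\cR;\vec c\,},g\cons h\cons e\cons\pi)\mapsto v
   &\quad\text{if }(e,\nil)\mapsto0\text{ and }(g,\pi)\mapsto v,\\
 (\cl{\cR;\vec c\,},g\cons h\cons e\cons\pi)\mapsto v
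   &\quad\text{if }(e,\nil)\mapsto n+1\text{ and }
     (h,\cl n\cons\rho\cons\pi)\mapsto v,\\
 (\cl{\cA;\vec c\,},f\cons\nil)\mapsto1
   &\quad\text{if }(f,\cl n\cons\nil)\mapsto1\text{ for all }n,\\
 (\cl{\cA;\vec c\,},f\cons\nil)\mapsto0
   &\quad\text{if }(f,\cl n\cons\nil)\mapsto0\text{ for some }n,
\end{align*}
where $\rho=\cl{\cR\,x_1\,x_2\,x_3;\,g,h,\cl n,c_4,\dots,c_r}$. It also has
the clauses ($\suc$), ($=$), ($\neg$) and ($\lor$), with empty stacks and
with each immediate subterm paired with the same $\vec c$.

If the term denoted by $(c,\pi)$ has value $v$, then $(c,\pi)\mapsto v$
holds in the least fixed point. We prove this by induction on the
evaluation, with a side induction on the nesting depth of $c$ and then on
the size of its first component. The variable and application clauses
preserve the denoted term and lower the side measure. If $c=\cl n$, then
$\pi$ is empty and $v=n$. In every other case, the last clause of the
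evaluation matches a clause of the machine, whose premises denote the
premises of the evaluation.

\emph{Provable closure.}
The term $\Ap\,(U c)\,\pi=v$ is provably closed under this system. In the
first three displayed clauses, the terms $\Ap\,(U c)\,\pi$ for the premise
and the conclusion are related by $\approx$. This follows from the
decoding laws and, for abstraction, one $\beta$-step in the argument of
$\Ap$. In the second recursor clause, the first premise gives
$U e=\suc n$. The term for the conclusion is then related by $\approx$ to
\[
 \Ap\;\bigl(\cR\,(U g)\,(U h)\,(\suc n)\bigr)\;\pi
 \ \approx\
 \Ap\;\bigl((U h)\;n\;(\cR\,(U g)\,(U h)\,n)\bigr)\;\pi
 \ \approx\
 \Ap\;(U h)\;(\cl n\cons\rho\cons\pi).
\]
The first recursor clause is treated in the same way, with $U e=\z$.
After decoding, the axioms become $n=n$ and $\z=\z$. The other clauses
become the inferences for $\suc$, $=$, $\neg$, $\lor$ and $\cA$ that were
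checked in Lemma~\ref{lem:finite}(a).

Let $c_0=\cl{\varphi;\cl0,\dots,\cl0}$. Lemma~\ref{lem:stages}(a) gives
$\vdash\Ap\,(U c_0)\,\nil=\num1$. Since $\Ap\,(U c_0)\,\nil\approx\varphi$,
we obtain $\vdash\varphi$.
\end{proof}

\section{Related Work}
\label{sec:related}

\paragraph{Grounded arithmetic.}
The systems \rga and \oga, the notion of a fiction, and the safety of true
adoptions are due to Ford~\cite{ford26}, building on Kripke's theory of
grounded truth~\cite{kripke75}. Ford's incompleteness witnesses come from
diagonalization and are decided, so each becomes a theorem of \sat. His
completeness theorem concerns a semantics defined through derivability.
Theorems~\ref{thm:main} and~\ref{thm:cong} instead compare derivability
with evaluation, at the price of rules that are not effective.

\paragraph{Relative completeness.}
Granting all true assertions and asking what a program logic can then prove
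is Cook's method~\cite{cook78}. Clarke showed that certain combinations of
features, including procedures passed as arguments, rule out any
relatively complete Hoare logic~\cite{clarke79}. The closest precedent for
Theorem~\ref{thm:programs} is Olderog's characterization of provability in
Hoare calculi based on copy rules, which turns on a finiteness condition on
the procedure calls that a program generates~\cite{olderog81}. The idea
that a finite proof covers only finitely many shapes of call comes from
that tradition. Those results concern partial correctness, with assertions
kept separate from programs. Here assertions are themselves programs and
evaluations may be transfinite. Width also depends on which subterms have
values, and that dependence drives Theorem~\ref{thm:sigma3}.

\paragraph{Stages and machines.}
Approximating a fixed point by stages that behave classically is standard
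in the proof theory of type-free truth and of applicative
theories~\cite{cantini89,jaeger96,halbach06}. Lemma~\ref{lem:stages} adapts
that technique. The limits studied there are ordinal bounds, whereas the
limit found here survives transfinite induction and already affects
programs whose runs are all finite. The machine of Section~\ref{sec:cong}
is Krivine's~\cite{krivine07}, extended to the constants of \oga. Coding
closures by first-order data is Reynolds's
defunctionalization~\cite{reynolds72}.

\paragraph{Flexibility.}
Theorem~\ref{thm:flex} resembles Kripke's flexible
predicates~\cite{kripke62}, whose extension can consistently be prescribed.
Those are obtained by diagonalizing against an effective theory. The loop
makes no reference to provability, and it stays flexible over a theory
that contains true arithmetic.

\section{Conclusion and Outlook}
\label{sec:concl}

True fictions and transfinite induction take \oga exactly as far as the
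truths of finite width. The other truths are out of reach because a
derivation has no way to represent a growing term by a number. The
congruence rule supplies one, and every $\omega$-truth then becomes
provable.

This bears on the reflection rule that Ford proposes as a next step, which
would consume certificates of instancewise provability. The arithmetical
sentence ``\rga proves $L\,\num n$ for every $n$'' is true, and is
therefore a theorem of \sat. But $\cA L$ is not. So a rule that passes from
the first sentence to the second cannot be simulated by adopting true
fictions.

We have treated only true fictions. We leave open whether some false but
consistent fiction can prove $\cA L$ in \oga.

\end{document}
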